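# Minimum Peak and $\ell^p$ Distortion of Spike Train Matching with Long Rectangular Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Objective:* A neuron that must charge between spikes cannot reproduce every target spike train. Noel, Makrakis, and Eckford analyzed the rule that delays each spike until the neuron is ready, and left the choice of the best train open. We determine how far that rule can be improved for an ongoing memoryless target with load $\rho<1$ and a long rectangular filter. *Methods:* Spike trains are constructed from longest paths in a random graph. The lower bounds allow spikes to be advanced, delayed, skipped, or inserted. *Results:* Let the look-ahead be a fixed number of filter lengths, strictly between $k-1$ and $k$. For $T$ slots and $L$ taps with $\ln T\ll L\ll T$, the peak distortion can be reduced by the asymptotic factor $2\min\{k,\eta/\theta\}$ and no more, where $\theta$ and $\eta$ solve explicit equations and $\eta/\theta\to\infty$ as $\rho\to1$. For $\rho\ge1/2$ and sufficiently long filters, the best reduction of the $\ell^p$ distortion per slot is $\min\{p,k,1/(1-\rho)\}$, up to absolute constants. *Conclusion:* In these regimes, the delay rule is within a constant factor of optimal for the root mean square error, but it can be arbitrarily far from optimal for higher norms and for the peak. *Significance:* The results separate the distortion forced by the charging time from the distortion caused by the stimulation rule.

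## I. Introduction

Optogenetics allows an experimenter to choose when a neuron fires by illuminating it; see [1]. The choice is restricted because the membrane needs time to charge. When a target sequence contains a burst of closely spaced spikes, the stimulator must depart from the target, and it has to decide how.

Noel, Makrakis, and Eckford modeled this situation in [2], [3]. Their stimulator fires each spike at its target time or as soon afterwards as possible. We call this the *delay rule*. Following [4], they defined distortion as the $\ell^p$ distance between the filtered trains. They approximated its mean and distribution for $p=2$, i.e., the root mean square error (RMSE), when the target is sparse, and they evaluated it for filters with equal taps. Minimizing the distortion over all realizable trains is posed as a problem in [3, Eq. (5)]. The later studies [5], [6] consider timing in a more detailed neuron model.

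Related problems appear in other fields. Moving points on a line to enforce a minimum separation is studied algorithmically in [7] and for random points in [8], with costs that depend on the displacements. The value of knowing future arrivals to a queue is studied for admission control in [9], [10]. These works do not treat filtered distortion, which compares the backlog of unfired spikes at two different times.

That comparison can be exploited. Suppose that a burst forces a backlog of $z$ spikes. A rectangular filter with $L$ taps sees only the difference between backlogs that are $L$ slots apart. The stimulator can therefore hold back spikes on purpose at distances $L,2L,\ldots$ before and after the burst, creating *echoes* of sizes $z(1-1/k),z(1-2/k),\ldots$. Each window then sees an error of about $z/k$. The earlier echoes require advance knowledge of the burst, and every echo requires target spikes that can be held back. We make the following contributions:

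1. We find the minimum peak distortion to first order when $\ln T\ll L\ll T$ (Theorem 1). Its constant is a staircase function of the look-ahead. With unlimited look-ahead, we identify the minimum to within one spike with probability tending to one.
2. We find the minimum $\ell^p$ distortion per slot up to absolute constants, for loads $\rho=1-\varepsilon\ge1/2$ and sufficiently long filters (Theorem 2). Measured in spikes, the delay rule gives the product $p\cdot\varepsilon^{-1}$, whereas the optimum with unlimited look-ahead is the sum $p+\varepsilon^{-1}$.
3. We show that the unbounded gain depends on the filter shape. With an exponential filter of the same length scale, no rule improves the peak by more than an asymptotic factor of two (Proposition 1).

Several of our tools are standard. The logarithmic growth of the maximum of a queue, which underlies Theorem 1(a), is classical; see [11]. Window constraints are converted to network constraints by cumulative sums in [12], and the solution of difference constraints by extremal paths is described in [13, Sec. 24.4]. The block argument in Lemma 4 is of the kind used for greedy lattice animals in [14]. We prove the versions that we need.

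Section II describes the model and its path representation. Section III treats the peak distortion and Section IV treats the $\ell^p$ distortion. Section V evaluates the constants, and Section VI concludes.

## II. System Model

### A. Assumptions and Metrics

We use the discrete time model of [3], except that the target runs forever, which removes end effects.

1. The target $(x_t)_{t\in\mathbb Z}$ consists of independent Bernoulli variables with mean $g$.
2. The charging time is an integer $n\ge2$ (denoted $n_{\min}$ in [3]). A binary train $(y_t)$ is *feasible* if its spikes are at least $n$ slots apart. The load is $\rho=ng\in(0,1)$, and $\varepsilon=1-\rho$.
3. A *rule with look-ahead $A$* produces a feasible train in which $y_t$ is a function of $(x_s)_{s\le t+A}$ and of an independent random seed. The rule may depend on all parameters, including the number $T$ of observed slots. The case $A=\infty$ is that of a target known in advance, as in [3].
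4. The filter has $L\ge2$ taps, each equal to $L^{-1/2}$, as in [3, Sec. V-B].

For an interval $I$ of slots, let $X(I)$ and $Y(I)$ be the numbers of target and generated spikes in $I$. Feasibility gives
$$0\le Y(I)\le\lceil |I|/n\rceil. \tag{1}$$
The filtered trains differ at time $t$ by $L^{-1/2}e_t$, where
$$e_t=X(t-L,t]-Y(t-L,t].$$
We omit the common factor $L^{-1/2}$ and study the *peak distortion* and the *$\ell^p$ distortion per slot*,
$$\widehat e=\max_{1\le t\le T}|e_t|,\qquad \langle e\rangle_p=\limsup_{T\to\infty}\Big(\frac1T\sum_{t=1}^T\mathbf E|e_t|^p\Big)^{1/p}.$$

Throughout, the look-ahead is $A=aL$, where $a>0$ is a fixed non-integer or $a=\infty$. We put $k=\lceil a\rceil$, with $k=\infty$ if $a=\infty$.

Our lower bounds start from the following identity, valid for $I=(s,t]$:
$$e_t-e_s=\big[X(I)-Y(I)\big]-\big[X(I-L)-Y(I-L)\big]. \tag{2}$$

### B. Backlogs

Let $X_t$ be an integer sequence with $X_t-X_{t-1}=x_t$. We call a real sequence $F$ on an interval $V\subseteq\mathbb Z$ *admissible* if
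$$x_t-1/n\le F_t-F_{t-1}\le x_t\qquad\text{whenever }t-1,t\in V. \tag{3}$$
We think of $F_t$ as a fractional backlog. An average of admissible sequences is admissible.

**Lemma 1.** *Let $F$ be admissible. Put*
$$y_t=x_t-\lfloor F_t\rfloor+\lfloor F_{t-1}\rfloor \tag{4}$$
*when $t-1,t\in V$, and $y_t=0$ otherwise. Then $y$ is feasible, and $e_t=\lfloor F_t\rfloor-\lfloor F_{t-L}\rfloor$ whenever $t-L,t\in V$.*

*Proof.* The numbers (4) are the increments of $\lceil X_t-F_t\rceil$. By (3), the increments of $X_t-F_t$ lie in $[0,1/n]$. Its ceiling is thus non-decreasing and rises by at most one over $n$ slots. Summing (4) gives the formula for $e_t$. ∎

The delay rule has this form. Number the target times $u_i$ so that $u_i\le t$ exactly when $X_t\ge i$. The recursion $v_i=\max\{u_i,v_{i-1}+n\}$, started in the remote past, gives the firing times $v_i=\max_{j\le i}\{u_j+(i-j)n\}$. Hence $v_i\le t$ exactly when $X_{t-rn}+r\ge i$ for all $r\ge0$. The cumulative count of generated spikes is therefore
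$$\min_{s\le t}\big\{X_s+\lceil(t-s)/n\rceil\big\}=X_t-\lfloor W_t\rfloor,\qquad W_t=\max_{s\le t}\big\{X(s,t]-(t-s)/n\big\}.$$
So the delay rule is (4) with $F=W$.

To limit the look-ahead, we will insert an estimate of $F$ into (4). The resulting values $\tilde y_t$ need not form a feasible train. We then apply a *guard*: the neuron fires at $t$ if and only if $\tilde y_t=1$ and $\tilde y_s\ne1$ for $t-n<s<t$. The guarded train is always feasible. If $\tilde y$ agrees with a feasible train on $(t-n,t]$, then the guarded train agrees with that train at $t$.

### C. Paths

Consider the graph on $\mathbb Z$ with the following moves:

- a *forward step* $t-1\to t$, with gain $x_t-1/n$;
- a *backward step* $t\to t-1$, with gain $-x_t$;
- a *jump* $t\to t\pm L$, with gain $0$.

Condition (3) says that along every step, $F$ increases by at least the gain.

A path $\pi$ may be empty and may revisit vertices. We write $G(\pi)$ for its total gain, $J(\pi)$ for its number of jumps, and $|\pi|$ for its number of steps, not counting jumps. A path is *simple* if its vertices are distinct. A *cycle* is a closed path of at least three moves whose vertices are otherwise distinct. Simple paths and cycles are called *elementary*. We use three facts.

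First, an elementary path involves each variable $x_t$ at most once. Its jumps divide it into $J+1$ monotone *runs* of steps, some of which may be empty.

Second, erasing loops as they appear decomposes any path into a simple path with the same endpoints, some cycles, and some *reversals*. A reversal is a move followed by its inverse. It has gain $-1/n$ for steps and gain $0$ for jumps.

Third, every cycle contains a jump, and its numbers of forward and backward steps differ by a multiple of $L$. We call the cycle *balanced* if these numbers are equal. A balanced cycle has equally many jumps in the two directions, so $J\ge2$ is even. An unbalanced cycle has $|\pi|\ge L$.

## III. Peak Distortion

In this section, $n$ and $g$ are fixed. Define
$$\varphi_+(\lambda)=(1-g+ge^{\lambda})e^{-\lambda/n},\qquad \varphi_-(\lambda)=1-g+ge^{-\lambda},$$
which are the moment generating functions of the two step gains. Let $\theta$ and $\eta$ be the positive solutions of
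$$\varphi_+(\theta)=1,\qquad \varphi_+(\eta)\varphi_-(\eta)=1. \tag{5}$$
Both $\varphi_+$ and $\varphi_+\varphi_-$ are strictly convex, equal one at zero, have negative slope there, and tend to infinity. Thus each solution exists and is unique. Since $\varphi_-(\theta)<1$, we have $\eta>\theta$.

With $f_t=X(t-L,t]$, we also define
$$R=\max_{1\le s\le t\le T}\big\{|f_t-f_s|-(t-s)/n\big\}.$$
This measures how far the filtered target outruns the maximum firing rate. We write w.h.p. for "with probability tending to one."

**Theorem 1.** *Let $T\to\infty$ with $L/\ln T\to\infty$ and $L/T\to0$. Put*
$$c_k=\frac1{2\min\{k\theta,\eta\}}.$$

*(a) For the delay rule, $\widehat e/\ln T\to1/\theta$ in probability.*

*(b) For each $\delta>0$, every rule with look-ahead $aL$ has $\widehat e\ge(1-\delta)c_k\ln T$ w.h.p., and some such rule has $\widehat e\le(1+\delta)c_k\ln T$ w.h.p.*

*(c) W.h.p., the minimum of $\widehat e$ over all feasible trains differs from $R/2$ by less than one.*

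The best improvement over the delay rule is therefore $2\min\{k,\eta/\theta\}$. To see that $\eta/\theta$ is unbounded, note that
$$\varphi_+(\lambda)\varphi_-(\lambda)=\big[1+2g(1-g)(\cosh\lambda-1)\big]e^{-\lambda/n}\le e^{(2\cosh\lambda-2-\lambda)/n}.$$
The right side is less than one at $\lambda=0.9$, so $\eta>0.9$. The first equation in (5) is equivalent to $n^{-1}\sum_{j=0}^{n-1}e^{j\theta/n}=1/\rho$, so Jensen's inequality gives $\theta\le4\ln(1/\rho)$. Hence $\eta/\theta\to\infty$ as $\rho\to1$.

We now prove Theorem 1. Throughout the proof, $\delta\in(0,1/4)$ is fixed and arbitrary, and $T$ is large.

### A. Lower Bound for Any Look-Ahead

We need a standard change of measure. Let $\xi_1,\xi_2,\ldots$ be independent copies of a bounded variable $\xi$ with negative mean, and let $\gamma>0$ satisfy $\mathbf Ee^{\gamma\xi}=1$. Put $\mu=\mathbf E[\xi e^{\gamma\xi}]>0$ and $m=\lfloor(1-\delta/2)\ln T/(\gamma\mu)\rfloor$. Under the law tilted by $e^{\gamma\xi}$, the quantity $\gamma(\xi_1+\cdots+\xi_m)/\ln T$ lies in $[1-\delta,1-\delta/3]$ w.h.p. Undoing the tilt gives
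$$\Pr\Big\{\xi_1+\cdots+\xi_m\ge(1-\delta)\frac{\ln T}\gamma\Big\}\ge\tfrac12T^{-1+\delta/3}. \tag{6}$$
For each choice of $\xi$, we use the corresponding $m=\Theta(\ln T)$ and the intervals
$$I_j=(jm,(j+1)m],\qquad 1\le j\le N=\lfloor T/(2m)\rfloor.$$
Note that $NT^{-1+\delta/3}\to\infty$.

Since $f_t-f_s=X(I)-X(I-L)$ for $I=(s,t]$, equations (1) and (2) show that every feasible train satisfies
$$\widehat e>(R-1)/2. \tag{7}$$
Apply (6) with $\xi=x_0-x_1-1/n$ and $\gamma=\eta$. The intervals $I_j$ and $I_j-L$ are disjoint. Each set $I_j\cup(I_j-L)$ meets at most four other such sets, so at least $N/5$ of them are pairwise disjoint. These give independent trials for the event $X(I_j)-X(I_j-L)-m/n\ge(1-\delta)\ln T/\eta$. Hence
$$R\ge(1-\delta)\ln T/\eta\qquad\text{w.h.p.} \tag{8}$$

### B. Lower Bound for Finite Look-Ahead

Let $k<\infty$, and apply (6) with $\xi=x_0-1/n$ and $\gamma=\theta$. Say that index $j$ has a *burst* if
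$$X(I_j+kL)-m/n\ge(1-\delta)\ln T/\theta.$$
All of these intervals lie in $[1,T]$.

Suppose that some indices are declared *quiet*, in such a way that the status of $j$ depends only on the seed and on $(x_s)_{s\le jm+kL}$. Reveal the target in time order. Conditionally on the past, each quiet index then has a burst with probability at least the bound in (6). Thus, for every fixed $\alpha>0$,
$$\Pr\{\text{at least }\alpha N\text{ indices are quiet, and none of them has a burst}\}\le\big(1-\tfrac12T^{-1+\delta/3}\big)^{\alpha N}\to0. \tag{9}$$

Given a rule, fix $\alpha\in(0,1)$ so small that $\alpha m\le\delta\ln T/\theta$. Declare $j$ quiet if $X(I_j)-Y(I_j)\le\alpha m$. This is permitted because $m+aL\le kL$.

Suppose that $\widehat e\le\ln T/\theta$. Cutting the union of the $I_j$ into windows of length $L$ and a remainder gives
$$\sum_{j=1}^N\big[X(I_j)-Y(I_j)\big]\le\frac TL\,\widehat e+L=o(T).$$
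Each term is at least $-m$. If fewer than $\alpha N/4$ indices were quiet, the sum would be at least $\alpha mN/2-\alpha mN/4$, which has order $T$. Hence at least $\alpha N/4$ indices are quiet.

By (9), w.h.p. either $\widehat e>\ln T/\theta$ or some quiet index $j$ has a burst. In the second case, we sum (2) over $I=I_j+L,\ldots,I_j+kL$ and use (1) to obtain
$$2k\,\widehat e\ge\big[X(I_j+kL)-Y(I_j+kL)\big]-\big[X(I_j)-Y(I_j)\big]\ge(1-2\delta)\frac{\ln T}\theta-1.$$
Together with (7) and (8), this proves the lower bound in Theorem 1(b).

### C. The Delay Rule

The maximal inequality for the exponential martingale gives $\Pr\{W_t\ge z\}\le e^{-\theta z}$. By a union bound,
$$\max_{1-L\le t\le T}W_t\le(1+\delta)\ln T/\theta\qquad\text{w.h.p.} \tag{10}$$
Since $W\ge0$, Lemma 1 shows that $\widehat e$ obeys the same bound.

For the reverse inequality, use (9) with $k=1$, and declare $j$ quiet if $W_{(j+1)m}\le\delta\ln T/\theta$. Each index is quiet with probability at least $1-T^{-\delta}$, so w.h.p. at least half are quiet. A quiet index with a burst gives
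$$e_{(j+1)m+L}\ge W_{(j+1)m+L}-W_{(j+1)m}-1\ge(1-2\delta)\ln T/\theta-1.$$
This proves Theorem 1(a).

### D. Construction with Echoes

Let $V=\{1-L,\ldots,T\}$, and let $s(\pi)$ be the first vertex of $\pi$. For $D\ge0$ and $\beta\ge0$, define
$$F_t=\max\big\{G(\pi)-DJ(\pi)-\beta s(\pi)/L:\ \pi\text{ is a simple path in }V\text{ ending at }t\big\}. \tag{11}$$
The parameter $D$ is the permitted error. The parameter $\beta$ adds about $\beta$ surplus spikes to a typical window, so that a burst can use the whole range from $-D$ to $D$.

**Lemma 2.** *If every cycle in $V$ satisfies $G\le DJ$, then $F$ is admissible and the train (4) has $\widehat e<D+1$.*

*Proof.* Erasing a cycle or a reversal cannot decrease the objective in (11). The maximum is therefore unchanged if all paths in $V$ ending at $t$ are allowed. Appending a step to a maximizing path gives (3). Appending a jump gives $|F_t-F_{t-L}|\le D$ for $1\le t\le T$. Now apply Lemma 1. ∎

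**Lemma 3.** *There are constants $K,\nu>0$, depending only on $n,g,\delta$, such that w.h.p. all of the following hold in $V$:*
$$G(\pi)\le(1+\delta)\ln T/\theta+KJ(\pi)-\nu|\pi|\quad\text{for every elementary path}, \tag{12}$$
$$G(\pi)\le(1+\delta)\ln T/\eta+KJ(\pi)\quad\text{for every balanced cycle}, \tag{13}$$
$$G(\pi)\le KJ(\pi)\quad\text{for every unbalanced cycle}. \tag{14}$$

*Proof.* Choose $\lambda\in(\theta/(1+\delta),\theta)$. Then $\varphi_\pm(\lambda)<1$, so we can choose $\nu>0$ such that $q=e^{\lambda\nu}\max\{\varphi_+(\lambda),\varphi_-(\lambda)\}<1$. The gains along an elementary path are independent, and hence
$$\mathbf Ee^{\lambda(G(\pi)+\nu|\pi|)}\le q^{|\pi|}.$$
An elementary path is determined by its last vertex, the directions of its jumps, and the signed lengths of its runs. With $Q=(1+q)/(1-q)$, the sum of $q^{|\pi|}$ over elementary paths with $J$ jumps is thus at most $|V|2^JQ^{J+1}$. Choose $K$ such that $2Qe^{-\lambda K}\le1/2$. By Markov's inequality and a sum over $J$, (12) fails with probability at most $2Q|V|T^{-(1+\delta)\lambda/\theta}$. This tends to zero because $|V|\le2T$.

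For (13), choose $\lambda\in(\eta/(1+\delta),\eta)$ and $q=\sqrt{\varphi_+(\lambda)\varphi_-(\lambda)}<1$. A balanced cycle has $\mathbf Ee^{\lambda G(\pi)}=q^{|\pi|}$, so the same calculation applies after increasing $K$. Finally, (14) follows from (12), since an unbalanced cycle has $|\pi|\ge L$ and $L/\ln T\to\infty$. ∎

We work on the event of Lemma 3 and set
$$D=(1+2\delta)c_k\ln T,\qquad \beta=D-K.$$
A balanced cycle has $J\ge2$, and $c_k\ge1/(2\eta)$. Thus (13) and (14) imply the hypothesis of Lemma 2, and the resulting train has $\widehat e<D+1$.

It remains to limit the look-ahead when $k<\infty$. Let $\pi$ attain the maximum in (11), with $J_+$ jumps to later times and $J_-$ jumps to earlier times. Then $t-s(\pi)\le(J_+-J_-)L+|\pi|$. Comparing $\pi$ with the empty path and using (12), we find
$$\begin{aligned}0&\le G(\pi)-DJ(\pi)+\beta\,\frac{t-s(\pi)}L\\&\le(1+\delta)\frac{\ln T}\theta-2(D-K)J_--\Big(\nu-\frac\beta L\Big)|\pi|.\end{aligned}$$
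Here $\beta/L\to0$, and $2k(D-K)>(1+\delta)\ln T/\theta$ because $c_k\ge1/(2k\theta)$. It follows that $J_-\le k-1$ and $|\pi|=O(\ln T)$. Every vertex of $\pi$ is therefore at most
$$t+(k-1)L+O(\ln T)\le t+aL.$$

Our rule evaluates (11) using only paths whose vertices are at most $t+aL$, inserts the result into (4), and applies the guard. It is always feasible and has look-ahead $aL$. On the event of Lemma 3, it produces the train of Lemma 2. Since $\delta$ is arbitrary, Theorem 1(b) is proved.

### E. The Optimum for a Known Target

We work on the events of (8) and Lemma 3, and apply Lemma 2 with $D=R/2$ and $\beta=0$. There are three kinds of cycle to check.

- An unbalanced cycle has $G/J\le K\le D$.
- A balanced cycle with $J\ge4$ has $G/J\le(1+\delta)\ln T/(4\eta)+K\le D$, since $\delta<1/4$.
- A balanced cycle with $J=2$ traverses $(s,t]$ and $(s-L,t-L]$ in opposite directions, for some $1\le s<t\le T$. Its gain is $\pm(f_t-f_s)-(t-s)/n\le R=DJ$.

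Hence some feasible train has $\widehat e<R/2+1$. With (7), this proves Theorem 1(c). ∎

### F. Comparison with an Exponential Filter

Echoes work because a spike leaves the rectangular filter abruptly. The exponential filter of [15] behaves differently.

**Proposition 1.** *In the regime of Theorem 1, replace the error by $e_t=\sum_{l\ge0}(1-1/L)^l(x_{t-l}-y_{t-l})$. For each $\delta>0$, w.h.p. the delay rule has $\widehat e\le(1+\delta)\ln T/\theta$, and every feasible train has $\widehat e\ge(1-\delta)\ln T/(2\theta)$.*

*Proof.* For the delay rule, summation by parts gives $e_t=\lfloor W_t\rfloor-\overline W_t$, where
$$\overline W_t=L^{-1}\sum_{l\ge1}(1-1/L)^{l-1}\lfloor W_{t-l}\rfloor.$$
For $t\ge1$, this is a convex combination of $\overline W_1$ and $\lfloor W_1\rfloor,\ldots,\lfloor W_{t-1}\rfloor$. Since $\mathbf E\overline W_1\le1/\theta$, the first claim follows from (10).

For any train, $x_t-y_t=e_t-e_{t-1}+e_{t-1}/L$. By (9) with $k=1$ and all indices quiet, a burst occurs w.h.p. Summing over it gives $(2+m/L)\widehat e\ge(1-\delta)\ln T/\theta-1$. The second claim follows because $m/L\to0$ and $\delta$ is arbitrary. ∎

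## IV. $\ell^p$ Distortion

We return to the rectangular filter. In this section, $c$ and $C$ denote positive absolute constants, which may change from line to line. They do not depend on $n$, $\rho$, $p$, $a$, or $L$.

**Theorem 2.** *Let $n\ge2$, $1/2\le\rho<1$, and $1\le p<\infty$. Put*
$$\Phi=p+\frac1\varepsilon+\frac p{k\varepsilon}.$$
*There is an $L_0=L_0(n,\rho,p,a)$ such that the following hold for all $L\ge L_0$.*

*(a) The delay rule has $cp/\varepsilon\le\langle e\rangle_p\le Cp/\varepsilon$.*

*(b) Every rule with look-ahead $aL$ has $\langle e\rangle_p\ge c\Phi$. Some such rule, whose definition does not involve $p$ or $T$, has $\langle e\rangle_p\le C\Phi$.*

The ratio of $p/\varepsilon$ to $\Phi$ is $(\varepsilon+1/p+1/k)^{-1}$. The best improvement over the delay rule is thus $\min\{p,k,1/\varepsilon\}$, up to absolute constants. In particular, it is bounded for the RMSE.

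### A. Lower Bounds

On uniformly bounded random sequences, $\langle\cdot\rangle_p$ is a shift-invariant seminorm that dominates $\langle\cdot\rangle_1$. For a positive integer $r$ to be chosen, put
$$m=rn,\qquad I_t=(t,t+m],\qquad U_t=X(I_t)-Y(I_t).$$
Our choices of $r$ depend only on $p$ and $\varepsilon$, so we may assume $L\ge m$. By (1), $Y(I_t)\le r$. By (2), for every integer $j\ge1$,
$$\langle U_t-U_{t-jL}\rangle_p\le2j\langle e\rangle_p. \tag{15}$$
Both $m^{-1}\sum_{t=1}^TU_t$ and $L^{-1}\sum_{t=1}^Te_t$ differ from $\sum_{t=1}^T(x_t-y_t)$ by an amount that is bounded as $T\to\infty$. Therefore,
$$\limsup_{T\to\infty}\Big|\frac1T\sum_{t=1}^T\mathbf EU_t\Big|\le\frac mL\langle e\rangle_1\le\langle e\rangle_p. \tag{16}$$
We obtain the three terms of $\Phi$ in turn.

*1) The term $p$.* Take $r=\lceil p\rceil$. A group of $n$ slots has no target spike with probability $(1-g)^n\ge1/4$. It has exactly two with probability $\binom n2g^2(1-g)^{n-2}\ge1/64$. With probability at least $256^{-r}$, we therefore have $X(I_t)=2r$ and $X(I_{t-L})=0$, and then $U_t-U_{t-L}\ge r$. By (15),
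$$2\langle e\rangle_p\ge r\,256^{-r/p}\ge cp.$$
This proves the whole lower bound when $\varepsilon$ exceeds any given absolute constant. For the other two terms, we may assume that $\varepsilon$ is small.

*2) The term $1/\varepsilon$.* Let $Z_t=X(I_t)-X(I_{t-L})$. Since $Y(I_t)\le r$,
$$Z_t\le U_t-U_{t-L}+\big[r-Y(I_{t-L})\big].$$
The bracket is non-negative and has mean $r\varepsilon+\mathbf EU_{t-L}$. Taking positive parts and averaging, (15) and (16) give
$$\mathbf E(Z_0)_+\le3\langle e\rangle_p+r\varepsilon.$$
The variable $Z_0$ is symmetric, with variance $2r\rho(1-g)\ge r/2$ and fourth moment at most $Cr^2$. Hölder's inequality yields $\mathbf E(Z_0)_+\ge c_0\sqrt r$ for an absolute constant $c_0>0$. Choosing $r=\lfloor c_0^2/(4\varepsilon^2)\rfloor$ gives $\langle e\rangle_p\ge c/\varepsilon$.

*3) The term $p/(k\varepsilon)$.* Let $k<\infty$. Put $r_0=\lceil\varepsilon^{-2}\rceil$ and $r=\lceil p\rceil r_0$, and take $L$ so large that $m+aL\le kL$. Then $U_{t-kL}$ is independent of $X(I_t)$. The function
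$$\psi(u)=\mathbf E\big(X(I_0)-r-u\big)_+^p$$
is convex and satisfies $\psi(u)^{1/p}\ge\psi(0)^{1/p}-|u|$. Since $U_t\ge X(I_t)-r$, Jensen's inequality gives
$$\frac1T\sum_{t=1}^T\mathbf E|U_t-U_{t-kL}|^p\ge\frac1T\sum_{t=1}^T\mathbf E\psi(U_{t-kL})\ge\psi\Big(\frac1T\sum_{t=1}^T\mathbf EU_{t-kL}\Big).$$
By (15) and (16), $(2k+1)\langle e\rangle_p\ge\psi(0)^{1/p}$.

Split $I_0$ into $\lceil p\rceil$ groups of $r_0n$ slots. The count in one group has mean $r_0(1-\varepsilon)$ and standard deviation $\sigma\ge\sqrt{r_0}/2\ge1/(2\varepsilon)$. Also, $2\varepsilon r_0\le5\sigma$. The error in the Berry–Esseen theorem for this count is at most $C/\sigma\le C\varepsilon$. For small $\varepsilon$, the count is thus at least $r_0(1+\varepsilon)$ with probability at least $c$. By independence, $X(I_0)-r\ge\varepsilon r\ge p/\varepsilon$ with probability at least $c^{\lceil p\rceil}$. Hence $\psi(0)^{1/p}\ge cp/\varepsilon$, as required.

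This proves the lower bound in Theorem 2(b). The delay rule has look-ahead zero, so the case $a=1/2$ gives the lower bound in Theorem 2(a).

### B. Path Estimates Uniform in the Load

The constants in Lemma 3 depend on $n$ and $g$. To control that dependence, we group nearby paths before taking a union bound.

**Lemma 4.** *Let $0<\kappa\le1$ and $z\ge0$, and let $H$ be a set of $n$ consecutive vertices. With probability at least $1-e^{-z}$, every elementary path ending in $H$ satisfies*
$$G(\pi)-\mathbf EG(\pi)\le\frac{\kappa|\pi|}n+\frac C\kappa\big(J(\pi)+1+z\big).$$

*Proof.* Put $B=\lceil n/\kappa^2\rceil$ and $b=\kappa^2B/n\in[1,2]$, so that $gB\le b/\kappa^2$. Partition $\mathbb Z$ into blocks of $B$ consecutive integers, one of which contains $H$.

The *skeleton* of a path lists the blocks containing the first and last vertices of each run. Let $d_i$ be the difference of these two block indices for run $i$, where $0\le i\le J$. That run has at least $(|d_i|-1)B$ steps, and it involves variables $x_t$ from at most $|d_i|+1$ blocks. A jump from a given block can reach at most four blocks. Reading the path from its end, we see that at most $4^J$ skeletons have given values $d_0,\ldots,d_J$.

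Fix a skeleton that occurs, and let $Z$ be the maximum of $G(\pi)-\mathbf EG(\pi)$ over the elementary paths with this skeleton. Put $S_t=X_t-gt$. A run from $s$ to $t$, in either direction, has centered gain $S_t-S_s$. Replace each endpoint of each run by the first vertex of its block. The resulting sum depends only on the skeleton and has mean zero. By Doob's inequality, the largest possible change at one endpoint has mean at most $2\sqrt{gB}\le3/\kappa$. Thus
$$\mathbf EZ\le6(J+1)/\kappa.$$

The variable $Z$ depends on at most $B\sum_i(|d_i|+1)$ of the $x_t$. Because the paths are elementary, changing one $x_t$ changes $Z$ by at most one. The increments of the Doob martingale of $Z$ are therefore $\zeta_t(x_t-g)$, with predictable $|\zeta_t|\le1$. Put $\lambda=\kappa/2$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives
$$\mathbf Ee^{\lambda(Z-\mathbf EZ)}\le\exp\Big(\lambda^2gB\sum_i(|d_i|+1)\Big)\le\exp\Big(\frac b4\sum_i(|d_i|+1)\Big).$$
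For the paths with this skeleton, it follows that
$$\mathbf E\max_\pi e^{\lambda(G(\pi)-\mathbf EG(\pi)-\kappa|\pi|/n)}\le\prod_{i=0}^Je^{3+b(|d_i|+1)/4-b(|d_i|-1)/2}\le\prod_{i=0}^Je^{5-|d_i|/4}.$$
The sum over all skeletons with $J$ jumps is at most $e^{C(J+1)}$. By Markov's inequality, the probability that the exponent on the left exceeds $(C+1)(J+1)+z$ for some path with $J$ jumps is at most $e^{-(J+1)-z}$. Summing over $J\ge0$ completes the proof. ∎

A forward step has mean gain $-\varepsilon/n$, and a backward step has mean gain $-\rho/n\le-\varepsilon/n$. A balanced cycle has mean gain exactly $-|\pi|/(2n)$. With $\kappa=\varepsilon/2$ and $\kappa=1/2$, respectively, the conclusion of Lemma 4 therefore implies
$$G(\pi)\le\frac C\varepsilon\big(J(\pi)+1+z\big)-\frac{\varepsilon|\pi|}{2n}\quad\text{for elementary paths ending in }H, \tag{17}$$
$$G(\pi)\le C\big(J(\pi)+1+z\big)\quad\text{for balanced cycles ending in }H. \tag{18}$$

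**Lemma 5.** *There is an absolute constant $C_1$ with the following property. Let $1\le k\le1/\varepsilon$, $t\in\mathbb Z$, and $z\ge1$. With probability at least $1-e^{-z}$, every path $\pi$ ending at $t$ with $J(\pi)<k$ and $G(\pi)\ge0$ satisfies*
$$|\pi|\le C_1nz/\varepsilon^6. \tag{19}$$
*If $C_1nz/\varepsilon^6<L$, then on the same event every such path also satisfies*
$$G(\pi)\le C\Big(\frac{k+z}\varepsilon+kz\Big). \tag{20}$$

*Proof.* For integers $|j|<k$ and $i\in\mathbb Z$, apply (17) and (18) to $H=t+jL+in+[0,n)$, with $z$ replaced by $z+\ln(20k)+2\ln(1+|i|)$. The failure probabilities sum to less than $e^{-z}$. We work on the event that none of these bounds fails.

Put $u=|\pi|/n$ and $z'=z+\ln(20k)+2\ln(2+u)$. Every vertex of $\pi$ lies in one of the sets $H$ with $|i|\le u+1$. Decompose $\pi$ into a simple path ending at $t$, at most $k-1$ cycles, and reversals. A reversal of steps has length two and gain $-1/n\le-\varepsilon/n$. Summing (17) over the other pieces gives
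$$0\le G(\pi)\le Ckz'/\varepsilon-\varepsilon u/2.$$
Since $k\le1/\varepsilon$ and $\ln(2+u)\le1+\sqrt u$, we obtain $u\le C\varepsilon^{-4}z+C\varepsilon^{-3}\sqrt u$. This proves (19), which in turn gives $z'\le C(z+1/\varepsilon)$.

If the bound in (19) is less than $L$, all the cycles are balanced. By (18), their total gain is at most $Ckz'$. The simple path ends in the set $H$ with $i=j=0$, so by (17) its gain is at most $C(k+z)/\varepsilon$. Adding these bounds proves (20). ∎

### C. Construction by Averaging

Replacing $k$ by $\min\{k,\lfloor1/\varepsilon\rfloor\}$ increases $\Phi$ by at most $2p$. We may therefore assume that $k\le1/\varepsilon$. Of the relation between $a$ and $k$, we will only use $a>k-1$.

For $0\le j<k$, let $P^{(j)}_t$ be the maximum gain of a path, not necessarily simple, that ends at $t$ and has at most $j$ jumps. It is non-negative, and by Lemma 5 it is finite and attained almost surely. Appending a step shows that each $P^{(j)}$ is admissible. Appending a jump shows that $P^{(j+1)}_{t\pm L}\ge P^{(j)}_t$ for $j<k-1$. Also, $P^{(0)}=W$.

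Consider the admissible sequence
$$F_t=\frac1k\sum_{j=0}^{k-1}P^{(j)}_t. \tag{21}$$
As usual for a Cesàro average, the differences telescope:
$$F_t-F_{t\pm L}\le\frac1k\Big(P^{(k-1)}_t-P^{(0)}_{t\pm L}\Big)\le\frac1kP^{(k-1)}_t.$$
By Lemma 1, the error $e^*$ of the corresponding train satisfies
$$|e^*_t|\le1+\frac1k\max\big\{P^{(k-1)}_t,P^{(k-1)}_{t-L}\big\}.$$
Put $z_L=\varepsilon^6L/(2C_1n)$. For $1\le z\le z_L$, (20) gives
$$\Pr\Big\{|e^*_t|>C\Big(\frac1\varepsilon+z+\frac z{k\varepsilon}\Big)\Big\}\le2e^{-z}.$$
We integrate this tail up to $z_L$ and use $|e^*_t|\le L$ on the remaining event. The result is
$$\big(\mathbf E|e^*_t|^p\big)^{1/p}\le C\Phi+L\big(2e^{-z_L}\big)^{1/p}.$$
The last term tends to zero as $L\to\infty$. This proves the upper bound in Theorem 2(b) for $a=\infty$. For $k=1$, the sequence (21) is $W$ and $\Phi\le3p/\varepsilon$, so it also proves the upper bound in Theorem 2(a).

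For finite $a$, restrict the paths defining each $P^{(j)}_t$ to those with $|\pi|\le(a-k+1)L$. Their vertices are at most $t+aL$. Form the average (21), insert it into (4), and apply the guard. This is a rule with look-ahead $aL$.

By (19), the restriction changes $F_t$ with probability at most $e^{-\omega L}$ for large $L$, where $\omega>0$ depends on $n,\rho,a$ but not on $L$. If it changes none of the $L+n$ values indexed by $(t-L-n,t]$, then $e_t=e^*_t$. Since $|e_t|\le L$, the restriction adds at most $L\big((L+n)e^{-\omega L}\big)^{1/p}$ to the distortion. This also tends to zero, which completes the proof of Theorem 2. ∎

## V. Numerical Results

Table I gives the solutions of (5) for $n=4$, the default charging time in [3]. The entries are the limiting constants of Theorem 1. They do not measure performance at a particular finite $T$.

**Table I.** Improvement of the peak distortion for $n=4$.

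| $g$ | $\rho$ | $\theta$ | $\eta$ | Best factor $2\eta/\theta$ | Smallest $k$ attaining it |
|---|---|---|---|---|---|
| 0.05 | 0.20 | 3.27 | 3.41 | 2.09 | 2 |
| 0.125 | 0.50 | 1.59 | 2.11 | 2.65 | 2 |
| 0.20 | 0.80 | 0.562 | 1.57 | 5.57 | 3 |
| 0.24 | 0.96 | 0.108 | 1.40 | 26.0 | 13 |

At load $0.20$, few spikes are available to hold back, and the best factor is only slightly larger than two. At load $0.96$, the factor takes the values $2,4,\ldots,24$ as $k$ increases from $1$ to $12$, and then stays at approximately $26$.

## VI. Conclusions

We determined how much the delay rule of [3] loses against the best spike train, for memoryless targets and long rectangular filters. When $\ln T\ll L\ll T$, the asymptotic loss in peak distortion is exactly $2\min\{k,\eta/\theta\}$. For loads in $[1/2,1)$ and sufficiently long filters, the loss in $\ell^p$ distortion per slot is $\min\{p,k,1/(1-\rho)\}$ up to absolute constants.

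The improved trains move spikes that could have been fired on time, far from the burst that prompted the change. This is useful if the receiver counts spikes in a window of known length. If the metric is instead meant to certify the timing of individual spikes, then a rectangular filter can reward unwanted behavior. Proposition 1 shows that an exponential filter limits the gain in peak distortion to a factor of two.

Our results do not cover short filters or the transitions at integer values of $a$. We have also not found the sharp constants in Theorem 2, of which the constant for the RMSE as $\rho\to1$ is the most natural next question.
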